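\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\KL{{\rm KL}}
\def\Var{{\rm Var}}
\def\Y{\mathcal{Y}}
\def\one{\mathbf{1}}
\def\bPi{\boldsymbol{\Pi}}
\def\cinf{c_{\rm inf}}
\def\cloc{c_{\rm loc}}
\def\cbp{c_{\rm BP}}

\begin{document}
\title{Pools Taken from Any Block Design\\ Attain the Information Limit of Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider noisy group testing in which the pools are blocks of a balanced incomplete block design (BIBD) on the set of clones. Block designs have long been used for DNA library screening, whereas the sharp bounds on the number of pools come from designs with a great deal of independent randomness. We prove that pairwise balance is enough. For every BIBD, every noise channel with finitely many outputs and every sparsity exponent in $(0,1)$, randomly selected blocks have the same thresholds as completely random pools. Almost no positive clone can be detected below the information limit, and almost all can be detected above it. With the right block size this limit is given by the Shannon capacity, so no pooling design does better. We also find the threshold for detection without any error. Finally, we show that one sweep of belief propagation gives the posterior probabilities with negligible bias, except in an explicit interval where it misses almost every positive clone. The proofs rest on a Poisson law for the number of undetected positive clones in a block, which holds conditionally on arbitrary side information.
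\end{abstract}

\section{Introduction}

A DNA library consists of $n$ clones, of which a small number $K$ are positive. In non-adaptive group testing one fixes $m$ pools of clones and observes, through noise, whether each pool contains a positive clone. One would like to know which pools to use, how many are needed, and how to compute the posterior probability that a given clone is positive.

Kanamori, Uehara and Jimbo (2010) approached these questions with block designs. Using an expansion of Ikeda, Tanaka and Amari (2004), they bounded the first bias term of belief propagation (BP) by the overlaps between pools, and showed that a BIBD minimizes the largest overlap. That analysis does not tell how many balanced pools are needed to find the positive clones, or how large the whole bias is.

There are two lines of work on the number of pools. The first treats random designs. For the Bernoulli design, in which all incidences are independent, Scarlett and Cevher (2016) showed that approximate detection is possible at the channel capacity. For noiseless tests, Truong, Aldridge and Scarlett (2020) and Niles-Weed and Zadik (2021) proved that almost nothing is detectable with fewer pools, and Coja-Oghlan et al.\ (2022) did so for the constant column design. Chen and Scarlett (2024) determined the exact detection thresholds of both designs under symmetric noise. Coja-Oghlan et al.\ (2024) gave efficient decoders for spatially coupled random designs.

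The second line treats designs with algebraic or combinatorial structure. Mazumdar (2016) and Inan et al.\ (2019) showed that designs built from codes need only $O(K\log n)$ pools when $K$ is a power of $n$, and Tran and Scarlett (2026) improved the constants for the Kautz--Singleton construction. To our knowledge, the information-theoretic constant has not been obtained for general block designs.

In this paper we obtain it for a random selection of blocks from an arbitrary BIBD. The usual union bound is not available, because the probability that a block distinguishes two candidate sets of positives is not governed by their intersection. For instance, two lines of a projective plane are almost disjoint, yet every line meets both. We argue instead on the posterior distribution. After a few positive clones are disclosed, each of the others is either almost located already, or belongs to a set that a new block meets in a Poisson number of clones.

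The paper is organized as follows. Section \ref{sec:pre} fixes the model. Section \ref{sec:number} states the thresholds, and Section \ref{sec:bias} states the result on the bias of BP. The Poisson law is proved in Section \ref{sec:poisson} and is applied to the information in the pools in Section \ref{sec:info}. Section \ref{sec:conc} contains concluding remarks. The appendices derive the theorems of Sections \ref{sec:number} and \ref{sec:bias} from Section \ref{sec:info}.

\section{Preliminaries of Group Testing on Block Designs}
\label{sec:pre}

Each clone in $\{1,\ldots,n\}$ is positive with probability $p$, independently of the others. Let $X$ be the set of positive clones and let $K=np$.

Let $\mathcal{B}$ be a BIBD on the clones. Thus $\mathcal{B}$ is a family of $b$ blocks of size $d$, and any two clones lie together in exactly $\lambda\ge1$ blocks. Repeated blocks count as different members. The pools $R_1,\ldots,R_m$ are drawn from $\mathcal{B}$ uniformly without replacement, independently of $X$.

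Put $Z_t=1$ if $R_t\cap X\ne\emptyset$, and $Z_t=0$ otherwise. Given $X$ and the pools, the observations $Y_t$ are independent with distributions $W_{Z_t}$. Here $W_0\ne W_1$ are fixed distributions on a finite set $\Y$, which is the union of their supports. Noiseless tests are included. The data are $D=(D_1,\ldots,D_m)$, where $D_t=(R_t,Y_t)$.

We consider any sequence of such designs with $n\to\infty$ and
\[
 K=n^{\theta+o(1)},\qquad m=(c+o(1))K\log(1/p),
\]
where $0<\theta<1$ and $c>0$ are fixed. We assume that $\nu=pd$, the mean number of positives in a block, has a finite positive limit. Thresholds are evaluated at this limit. Nothing is assumed about $\lambda$.

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy and $I(\cdot\,;\cdot)$ for mutual information, and we often use $h(u)\le u\log(e/u)$. The abbreviation whp means with probability tending to one. Define
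\begin{gather*}
 Q_\mu=e^{-\mu}W_0+(1-e^{-\mu})W_1,\qquad Q=Q_\nu,\\
 I_1=\KL(W_1,Q),\qquad I_*=e^{-\nu}\KL(W_0,Q)+(1-e^{-\nu})I_1 .
\end{gather*}
Thus $I_*$ is the mutual information of the channel when its input is $0$ with probability $e^{-\nu}$.

Throughout, $R$ is a uniform block independent of everything else, and $\rho=d/n=\nu/K$. Pairwise balance gives $b\ge\rho^{-2}$ and, for $i\ne j$ and real $w_i$,
\begin{equation}\label{eq:balance}
 \Pr(i\in R)=\rho,\quad \Pr(j\in R\mid i\in R)\le\rho,\quad
 \Var\Big(\sum_{i\in R}w_i\Big)\le\rho\sum_iw_i^2 .
\end{equation}

If $r_1,\ldots,r_k$ are sampled without replacement from a finite population and $f\ge0$, then
\begin{equation}\label{eq:hoeffding}
 \E\prod_{t=1}^kf(r_t)\le(\E f(r_1))^k
\end{equation}
(Hoeffding, 1963, Theorem 4). So the number $k_i$ of pools containing clone $i$ satisfies
\begin{equation}\label{eq:degree}
 \E z^{k_i}\le e^{m\rho(z-1)}\quad(z\ge0),\qquad m\rho=(c\nu+o(1))\log(1/p).
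\end{equation}
In particular $\max_ik_i\le\log^2n$, except with probability $n^{-\omega(1)}$.

\begin{lemma}\label{lem:conc}
Let a random set contain the clones independently, each with probability at most $p$. Let $f$ be a function of this set which changes by at most $B\rho$ when one clone is added. Then $\Var f\le B^2\nu\rho$, and $\E e^{t(f-\E f)}\le e^{t^2B^2\nu\rho}$ whenever $|t|B\rho\le1$.
\end{lemma}
\begin{proof}
The increments of the Doob martingale are bounded by $B\rho$ and have conditional variance at most $pB^2\rho^2$. Use $np\rho=\nu$ and $e^x\le1+x+x^2$ for $|x|\le1$.
\end{proof}

The lemma applies with $B=1$ to
\[
 a(X)=\Pr(R\cap X=\emptyset\mid X),\qquad
 a_i(X)=\Pr(R\cap X\subset\{i\}\mid X,\ i\in R),
\]
whose means are $e^{-\nu}+O(p)$. We call $X$ \emph{regular} if $\big||X|-K\big|\le K^{3/4}$ and $|a_i(X)-e^{-\nu}|\le1/\log n$ for all $i$. Taking $t=\pm\sqrt K$ shows that $X$ is regular whp.

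\section{Relation between Block Design and Number of Pools}
\label{sec:number}

Our main result locates an all-or-nothing transition at $\cinf=1/I_*$. An estimator is a set of clones computed from $D$.

\begin{theorem}\label{thm:main}
The following statements hold for every sequence of BIBDs as above.
\begin{enumerate}
\item[i)] If $c<\cinf$, every estimator $\hat X$ of size $O(K)$ satisfies $\E|\hat X\cap X|=o(K)$.
\item[ii)] If $c>\cinf$, some estimator satisfies $\E|\hat X\triangle X|=o(K)$.
\end{enumerate}
\end{theorem}

Part ii) is proved in Appendix \ref{app:detect} and part i) in Appendix \ref{app:bias}. By Markov's inequality, the conclusions hold for all but a vanishing fraction of the choices of $m$ blocks.

The maximum of $I_*$ over $\nu$ is the Shannon capacity of the channel. The conclusion of ii) requires $(1-o(1))K\log(1/p)$ nats, and no test supplies more than the capacity. Hence, when $pd$ tends to the maximizing value, no pooling design improves on the constant in ii), even an adaptive one.

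Next we consider detection without any error. Let
\[
 \chi(s)=\sum_yW_0(y)^{1-s}W_1(y)^s,\qquad
 \cloc=\inf_{0<s<1}\frac{1-s(1-\theta)}{(1-\theta)\,\nu e^{-\nu}\,(1-\chi(s))},
\]
where the sum is over the intersection $\Y_0$ of the two supports.

\begin{theorem}\label{thm:exact}
If $c>\max\{\cinf,\cloc\}$, some estimator equals $X$ whp. If $c<\max\{\cinf,\cloc\}$, every estimator differs from $X$ whp.
\end{theorem}

The proof is in Appendix \ref{app:exact}. The family of all $d$-sets is a BIBD, so the two theorems say that every BIBD has the thresholds of completely random pools. For symmetric noise, the closest earlier result is the Bernoulli threshold of Chen and Scarlett (2024).

\begin{example}\label{ex:plane}
Take noiseless tests and $\nu=\log2$. For the lines of any projective plane of order $q$ we have $\theta=1/2$. Out of the $q^2+q+1$ lines, the threshold is $q\log q$ lines for approximate detection and $2q\log q$ lines for exact detection. For the hyperplanes of ${\rm PG}(t,q)$ with $t\ge3$ fixed, we have $\theta=1/t$ and $\cloc\le\cinf$. Then exact detection is possible at the counting bound $K\log_2(n/K)$.
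\end{example}

Kanamori, Uehara and Jimbo (2010) use BIBDs in the transposed form, in which any two \emph{pools} share the same number of clones. For symmetric designs, such as those of Example \ref{ex:plane}, our pools have that property too. For $\lambda=1$ they form a packing design in their sense.

\section{Bias of Belief Propagation}
\label{sec:bias}

Let $q_i=\Pr(i\in X\mid D)$ be the true posterior probability, and put
\begin{equation}\label{eq:bp}
 \bar q_i=\frac{p\Lambda_i}{1-p+p\Lambda_i},\qquad
 \Lambda_i=\prod_{t:\,i\in R_t}\frac{W_1(Y_t)}{Q(Y_t)} .
\end{equation}
One parallel sweep of BP, started from the prior, gives this formula with $(1-p)^{d-1}$ in place of $e^{-\nu}$ in $Q$. That replacement multiplies $\bar q_i$ by $e^{O(pk_i)}$ and does not affect the theorem below. The product $\Lambda_i$ is essentially the separate decoding statistic of Malyutov and Mateev (1980). Its threshold for the Bernoulli design,
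\[
 \cbp=1/(\nu I_1),
\]
was found by Scarlett and Cevher (2018). We will see in Section \ref{sec:info} that $\cinf<\cbp$.

Since $\E\sum_iq_i=K$, the total bias should be compared with $K$.

\begin{theorem}\label{thm:bias}
The following statements hold for every sequence of BIBDs as above.
\begin{enumerate}
\item[i)] If $c<\cinf$, then $\E\sum_i|q_i-\bar q_i|=O(K/\log^An)$ for every fixed $A$.
\item[ii)] If $\cinf<c<\cbp$, then $\E\sum_{i\in X}q_i=(1-o(1))K$, but $\E\sum_{i\in X}\bar q_i=o(K)$.
\item[iii)] If $c>\cbp$, then $\E\sum_i|q_i-\bar q_i|=o(K)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bias}. The three ranges do not depend on the overlaps between pools. The failure in ii) occurs even for packing designs, and i) holds even when two pools share a power of $n$ clones.

\begin{example}
Kanamori, Uehara and Jimbo (2010) use the four-level channel
\[
 W_0=(0.871,\,0.016,\,0.035,\,0.078),\qquad W_1=(0.05,\,0.11,\,0.27,\,0.57),
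\]
which comes from an actual screening. At $\nu=\log2$ it gives $\cinf\approx2.51$ and $\cbp\approx3.38$.
\end{example}

\section{Poisson Law for Undetected Positive Clones}
\label{sec:poisson}

An \emph{$\varepsilon$-thinning} of $X$ retains each element of $X$ with probability $\varepsilon$, using new independent coins. In this section $\varepsilon$ is a fixed negative power of $\lceil\log n\rceil$, and $\eta=\exp(-\sqrt{\log n})$.

Let $F$ be any side information, that is, any discrete random variable defined jointly with $X$. Suppose that $F$ determines $|X|$ and a set $S\subset X$, and put $U=X\setminus S$. Let $\Pi$ be an $\varepsilon$-thinning of $X$, and define
\begin{equation}\label{eq:heavy}
 u_i=\Pr(i\in U\setminus\Pi\mid F,\Pi),\qquad T=\{i\in U\setminus\Pi:\ u_i>\eta\}.
\end{equation}
The set $T$ consists of the positive clones that are almost located once $\Pi$ is disclosed.

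\begin{theorem}\label{thm:poisson}
Let $N=|R\cap U|$, $\mu=\rho|U|$ and $\delta=\E|T|/K$. Uniformly in $F$ and in $z\in[0,1]$,
\[
 \E\,\big|\,\E[z^N\mid F,R]-e^{-\mu(1-z)}\big|=O(\delta+\varepsilon).
\]
\end{theorem}

Pairwise balance controls only the conditional mean of $N$. The point of the proof is that it still controls the mean after $\Pi$ is disclosed, and this determines the whole distribution. The underlying property of thinned Poisson variables goes back to Robbins (1956) and Rao and Rubin (1964). Disclosing a few coordinates to simplify a posterior is an idea of Montanari (2008).

\begin{proof}
Let $G(z)=\E[z^N\mid F,R]$. Since $G(1)=1$,
\[
 e^{-\mu(1-z)}-G(z)=\int_z^1e^{-\mu(x-z)}\{G'(x)-\mu G(x)\}\,dx .
\]
Moreover $\E G'(z)\le\E N\le\nu$. So it suffices to bound $\E|(1-\varepsilon)G'(z)-\mu G(z)|$ for each $z$.

Put $M=|R\cap U\cap\Pi|$ and $w=1-(1-z)/\varepsilon$. Given $(X,F,R)$, the variable $M$ is binomial with parameters $N$ and $\varepsilon$. Hence $w^M$ has conditional mean $z^N$, and $(N-M)w^M$ has conditional mean $(1-\varepsilon)Nz^{N-1}$. Therefore
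\begin{equation}\label{eq:stein}
 (1-\varepsilon)G'(z)-\mu G(z)=\E[(N-M-\mu)w^M\mid F,R].
\end{equation}

First we truncate. Let $M'=|R\cap\Pi|$, $k_0=\lceil\log\log n\rceil$ and $B=\varepsilon^{-k_0}$. Then $B=\exp(O((\log\log n)^2))$, so $B\sqrt\eta$ and $B\sqrt\rho$ are $O(\varepsilon)$. We have $|w|^M\le\varepsilon^{-M'}$ and $\Pr(M'=k)\le(\varepsilon\nu)^k/k!$. Given $R$ and $R\cap\Pi$, every clone outside $R\cap\Pi$ is positive with probability at most $p$. Thus $\E[N+\mu\mid M']\le2M'+2\nu$. Replacing $w^M$ in \eqref{eq:stein} by $g=w^M\one\{M'\le k_0\}$ therefore causes a mean absolute error of at most
\[
 \sum_{k>k_0}(2k+2\nu)\frac{\nu^k}{k!}=O(\varepsilon).
\]
Note that $g$ is a function of $(F,\Pi,R)$, because $U\cap\Pi=\Pi\setminus S$.

With $\beta(k)=\varepsilon^{-k}\one\{k\le k_0\}$, set
\[
 f=\E[\beta(M')\mid\Pi],\qquad
 f_i=\E[\beta(|(R\cap\Pi)\setminus\{i\}|)\mid\Pi,\ i\in R].
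\]
These variables have mean at most $e^\nu$. By \eqref{eq:balance} and Lemma \ref{lem:conc}, their standard deviations are at most $B\sqrt{\nu\rho}=O(\varepsilon)$. Also $|g|\le\beta(M')$.

Write $N-M=|R\cap T|+N'$. The conditional mean of $N'$ given $(F,\Pi,R)$ is $L=\sum_{i\in R}u_i\one\{u_i\le\eta\}$. Let $\mu'=\rho\sum_iu_i\one\{u_i\le\eta\}$ be its average over $R$. It remains to bound the means of
\[
 |R\cap T|\,|g|,\qquad|L-\mu'|\,|g|,\qquad|\mu-\mu'|\,|g| .
\]

The set $T$ lies in $X\setminus\Pi$, and $f_i$ is independent of the event $i\in X$. So the first mean is at most
\[
 \rho\,\E\sum_{i\in T}f_i\le e^\nu\nu\delta+\rho\sum_ip\,\E|f_i-\E f_i|=O(\delta+\varepsilon).
\]
By \eqref{eq:balance}, the second is at most $B(\rho\eta\,\E\sum_iu_i)^{1/2}\le B\sqrt{\nu\eta}=O(\varepsilon)$.

For the third, $(F,\Pi)$ determines $|U\setminus\Pi|$, which therefore equals $\sum_iu_i$. Hence
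\[
 \mu-\mu'=\rho|U\cap\Pi|+\rho\,\E[\,|T|\mid F,\Pi].
\]
This lies in $[0,\mu]$ and has mean at most $\nu(\varepsilon+\delta)$. Consequently
\[
 \E[(\mu-\mu')|g|]\le\E[(\mu-\mu')f]
 \le e^\nu\nu(\varepsilon+\delta)+(\E\mu^2\cdot\Var f)^{1/2}=O(\delta+\varepsilon).\qedhere
\]
\end{proof}

\section{Information Carried by the Pools}
\label{sec:info}

\begin{theorem}\label{thm:info}
\begin{enumerate}
\item[i)] Let $c<\cinf$ and let $A\ge2$ be a fixed integer. For some $\alpha=\Theta(\log^{-A}n)$, an $\alpha$-thinning $\Pi$ of $X$ satisfies $I(\Pi;D)\le m\alpha\nu I_1+O(m\alpha^2)$.
\item[ii)] If $c>\cinf$, then $H(X\mid D)=o(m)$.
\end{enumerate}
\end{theorem}

The proof adds up the information one test at a time, as do M\'easson, Montanari and Urbanke (2008) and Niles-Weed and Zadik (2021). Theorem \ref{thm:poisson} has the role that a conditional central limit theorem has for Gaussian measurements in Reeves and Pfister (2019).

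We need the function
\[
 \varphi(\sigma)=(1-e^{-\sigma})I_1+e^{-\sigma}\KL(Q_{\nu-\sigma},Q),\qquad0\le\sigma\le\nu .
\]
For $\sigma<\nu$ and $x=e^{\sigma-\nu}$, differentiation gives
\[
 \varphi'(\sigma)=e^{-\sigma}\KL(W_1,Q_{\nu-\sigma})
 =e^{-\nu}\,\frac{\KL(W_1,\,xW_0+(1-x)W_1)}{x}.
\]
The numerator is strictly convex in $x$ and vanishes at $0$. So $\varphi$ is increasing and strictly convex, with $\varphi(0)=0$, $\varphi'(0)=I_1$ and $\varphi(\nu)=I_*$. In particular $\nu I_1<I_*$, that is, $\cinf<\cbp$.

\begin{proof}[Proof of Theorem \ref{thm:info}]
We may sample the pools with replacement. Indeed, in an infinite sequence of independent uniform blocks, compare the first $m$ terms with the first $m$ distinct terms. They differ in at most $m^2/b=O(\log^2n)$ pools on average. Conditioning on the sequence shows that $I(\Pi;D)$ and $I(X;D)$ change by $O(\log^2n)$. From now on, the $D_t$ are independent given $X$.

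\medskip\noindent\emph{Step 1: disclosure of positive clones.}
Let $J=\lceil\log n\rceil^{2A}$ and $\varepsilon=\lceil\log n\rceil^{-3A}$, taking $A=2$ for part ii). Start from $F_0=(D,|X|)$ and $S_0=\emptyset$. In round $l$ take a new $\varepsilon$-thinning $\Pi_l$ of $X$, define $T_l$ from $(F_{l-1},S_{l-1},\Pi_l)$ by \eqref{eq:heavy}, and put
\[
 F_l=(F_{l-1},\Pi_l,T_l),\qquad S_l=S_{l-1}\cup\Pi_l\cup T_l .
\]
The $T_l$ are disjoint subsets of $X$. Hence there is a deterministic $j\in[J,2J)$ with $\E|T_{j+1}|\le K/J$. Write
\begin{gather*}
 \bPi=(\Pi_1,\ldots,\Pi_j),\qquad\Pi=\Pi_1\cup\cdots\cup\Pi_j,\qquad S=S_j,\\
 V=(\bPi,S),\qquad\tau=\E|S\setminus\Pi|/K,\qquad\sigma=\min\{\rho|S|,\nu\}.
\end{gather*}
The set $\Pi$ is an $\alpha$-thinning with $\alpha=1-(1-\varepsilon)^j=\Theta(\log^{-A}n)$, and $1/J+\varepsilon=O(\alpha^2)$.

The numbers $\rho|X\setminus S|$ and $\nu-\sigma$ differ by at most $|\rho|X|-\nu|$, which has mean $O(K^{-1/2})$. So Theorem \ref{thm:poisson}, applied to $F_j$ with $z=0$, gives
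\begin{equation}\label{eq:fresh}
 \E\big|\Pr(R\cap X=\emptyset\mid F_j,R)-\one\{R\cap S=\emptyset\}e^{\sigma-\nu}\big|=O(\alpha^2).
\end{equation}
Averaging over $R$ and using $\E|a(X)-e^{-\nu}|=n^{-\Omega(1)}$, we get
\begin{equation}\label{eq:avoid}
 \E\big|\Pr(R\cap S=\emptyset\mid S)-e^{-\sigma}\big|=O(\alpha^2).
\end{equation}
By monotonicity and convexity, $\varphi(\sigma)\le\varphi(\alpha\nu)+(\sigma-\alpha\nu)_+I_*/(\nu-\alpha\nu)$. Since $\E(\sigma-\alpha\nu)_+\le\nu\tau+O(K^{-1/2})$, it follows that
\begin{equation}\label{eq:phi}
 \E\varphi(\sigma)\le\alpha\nu I_1+\frac{\tau I_*}{1-\alpha}+O(\alpha^2).
\end{equation}

\medskip\noindent\emph{Step 2: lower bound on $I(V;D)$.}
Given $\bPi$, the clones outside $\Pi$ are positive independently with probability at most $p$. Hence $\Pr(S=s\mid\bPi)\le p^{|s\setminus\Pi|}$, and $H(S\mid\bPi)\ge\tau K\log(1/p)$.

On the other hand, $h(u)\le u\log(e/\eta)$ for $u>\eta$. Thus $H(T_l\mid F_{l-1},\Pi_l)\le\E|T_l|\log(e/\eta)$. An element of $T_l$ avoids the later thinnings with probability at least $1-\alpha$, so $\sum_{l\le j}\E|T_l|\le\tau K/(1-\alpha)$. Describing $|X|$ and then $T_1,\ldots,T_j$ gives
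\begin{equation}\label{eq:cheap}
 H(S\mid\bPi,D)\le\log(n+1)+O(\tau K\sqrt{\log n}).
\end{equation}
Therefore
\begin{equation}\label{eq:lower}
 I(V;D)\ge I(\Pi;D)+(1/c-o(1))\tau m-\log(n+1).
\end{equation}

\medskip\noindent\emph{Step 3: comparison with a new test.}
Let $D^*=(R,Y^*)$ be a new test, independent of $(V,D)$ given $X$. Write $D_{<t}=(D_1,\ldots,D_{t-1})$. Let $\kappa_t=I(D_t;V\mid X,D_{<t})$. This is the Kullback--Leibler divergence of the law of $(X,V,D_{<t},D_t)$ from that of $(X,V,D_{<t},D^*)$. Since $\bPi$ is independent of $D$ given $X$, and $S\subset X$,
\begin{equation}\label{eq:kappa}
 \sum_t\kappa_t=I(D;V\mid X)\le H(S\setminus\Pi\mid X)\le Kh(\tau)
 \le2K\tau\log(1/\alpha)+K\alpha^2 .
\end{equation}
The right side is $o(1)\tau m+O(m\alpha^2)$.

Let $\E^*$ denote expectation with $D^*$ in place of $D_t$. For a function $g$ of $(X,V,D_{<t},D_t)$ and $\beta>0$, the variational formula for the divergence gives $\E\beta g\le\kappa_t+\log\E^*e^{\beta g}$. Hence
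\begin{equation}\label{eq:dv}
 \E g\le\E^*g+\beta\,\E^*g^2+\kappa_t/\beta\qquad\text{if }|\beta g|\le1 .
\end{equation}

Define the distribution $P_{S,r}$ on $\Y$ to be $W_1$ if $r\cap S\ne\emptyset$, and $Q_{\nu-\sigma}$ otherwise. Let $\pi_t$ be the conditional law of $Y_t$ given $(V,D_{<t},R_t)$. Let $\pi_t^*$ be that of $Y^*$ given $(V,D_{<t},R)$, evaluated at $R=R_t$. All norms below are $\ell^1$ norms.

The chain rule and Pinsker's inequality give $\E\|\pi_t-\pi_t^*\|^2\le2\kappa_t$. Since $F_j$ determines $(V,D_{<t})$, Jensen's inequality and \eqref{eq:fresh} give $\E^*\|\pi_t^*-P_{S,R}\|=O(\alpha^2)$. We apply \eqref{eq:dv} to the square of this norm with $\beta=1/4$, and obtain
\begin{equation}\label{eq:predict}
 \E\|\pi_t-P_{S,R_t}\|^2=O(\kappa_t+\alpha^2).
\end{equation}

\medskip\noindent\emph{Step 4: upper bound on $I(V;D)$.}
Fix $0<\gamma<\min\{1,\nu/2\}$. Constants written $C_\gamma$ may depend on $\gamma$, and those written $C$ do not. Define $\tilde P_{S,r}$ in the same way as $P_{S,r}$, with $\max\{\nu-\sigma,\gamma\}$ in place of $\nu-\sigma$. Its nonzero entries are at least $\gamma/C$, and its support contains every possible observation from $r$ when $S\subset X$. So
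\[
 f_S(r,y)=\log\frac{\tilde P_{S,r}(y)}{Q(y)}
\]
is bounded by $C_\gamma$ on all observations that occur.

Take a uniform block and an independent observation from $Q$ as the reference law for $D_t$. The block contributes at most $\kappa_t$ to the divergence, so
\begin{equation}\label{eq:split}
 I(V;D_t\mid D_{<t})\le\kappa_t+\E\,\KL(\pi_t,\tilde P_{S,R_t})+\E f_S(D_t).
\end{equation}

The distributions $\tilde P_{S,r}$ and $P_{S,r}$ differ by at most $2\gamma$, and only if $|S|>K/2$. That event has probability at most $4\tau+\Pr(|\Pi|>K/4)=4\tau+O(\alpha^2)$. Bounding the divergence by the chi-square divergence and using \eqref{eq:predict}, we find
\[
 \E\,\KL(\pi_t,\tilde P_{S,R_t})\le\frac C\gamma\,\E\|\pi_t-\tilde P_{S,R_t}\|^2
 \le C_\gamma(\kappa_t+\alpha^2)+C\gamma\tau .
\]

For the last term of \eqref{eq:split}, define $f_\Pi$ with $\Pi$ in place of $S$ everywhere, including in $\sigma$. Then $\E f_\Pi=\E^*f_\Pi$, because $\Pi$ is independent of $D_t$ given $X$. The difference $g=f_S-f_\Pi$ is bounded by $C_\gamma$ and satisfies
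\[
 |g(r,y)|\le C_\gamma\big(|r\cap(S\setminus\Pi)|+\rho|S\setminus\Pi|\big).
\]
Thus $\E^*g^2\le C_\gamma\tau$. With a sufficiently small constant $\beta$, \eqref{eq:dv} yields
\[
 \E f_S(D_t)\le\E^*f_S+\gamma\tau+C_\gamma\kappa_t .
\]
Now use \eqref{eq:fresh}, the inequality $\KL(P_{S,r},\tilde P_{S,r})\ge0$, and then \eqref{eq:avoid}. This gives
\[
 \E^*f_S\le\E\,\KL(P_{S,R},Q)+C_\gamma\alpha^2\le\E\varphi(\sigma)+C_\gamma\alpha^2 .
\]

We sum \eqref{eq:split} over $t$, insert \eqref{eq:phi} and \eqref{eq:kappa}, and compare with \eqref{eq:lower}. The result is
\[
 I(\Pi;D)+\big(1/c-I_*-C\gamma-o(1)\big)\tau m\le m\alpha\nu I_1+C_\gamma m\alpha^2 .
\]
If $c<\cinf$, the coefficient of $\tau m$ is positive for small $\gamma$. This proves i).

\medskip\noindent\emph{Step 5: proof of ii).}
By the chain rule,
\[
 H(X\mid V)\ge\sum_tI(X;Y_t\mid V,D_{<t},R_t)\ge\sum_t\{\E H(\pi_t)-H(Y_t\mid Z_t)\}.
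\]
Here $H(Y_t\mid Z_t)=H(Q)-I_*+o(1)$. By \eqref{eq:kappa}, the average of the $\kappa_t$ tends to zero. So \eqref{eq:predict}, Pinsker's inequality and the uniform continuity of entropy give
\[
 \frac1m\sum_t\E H(\pi_t)=\E H(P_{S,R})+o(1)=H(Q)-\E\varphi(\sigma)+o(1).
\]
The last equality uses \eqref{eq:avoid} and $Q=(1-e^{-\sigma})W_1+e^{-\sigma}Q_{\nu-\sigma}$. By \eqref{eq:phi}, we conclude that $H(X\mid V)\ge(1-\tau)mI_*-o(m)$.

Since $\E|X\setminus S|\le(1-\tau)K$, we also have
\[
 H(X\mid V)\le nh((1-\tau)p)\le(1-\tau)m/c+o(m).
\]
When $I_*>1/c$, the two bounds force $\tau\to1$ and $H(X\mid V)=o(m)$. Finally,
\[
 H(X\mid D)\le H(\bPi)+H(S\mid\bPi,D)+H(X\mid V)=o(m),
\]
by \eqref{eq:cheap} and $H(\bPi)\le jnh(\varepsilon p)=O(\alpha m)$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conc}

To first order, the only feature of a BIBD that affects the required number of randomly selected pools is its block size. Almost every selection works, although not every selection does: all selected blocks of the complete design might avoid half of the clones.

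Our results have three limitations. The estimators that reach $\cinf$ are not computationally efficient. Theorem \ref{thm:bias} concerns the first sweep of BP, and says nothing about the convergence of later sweeps. For exact detection with $\cloc>\cinf$, designs that put every clone in equally many pools can do better than randomly selected blocks. It would be interesting to know whether Theorem \ref{thm:main} remains true when whole parallel classes of a resolvable design are selected.

\appendix

\section{Detection above the Information Limit}
\label{app:detect}

Let $D^{-i}$ be the data in which every test whose pool contains $i$ is replaced by a blank.

\begin{lemma}\label{lem:loo}
Let $c>\cinf$. There are estimators $\hat X_i$, each depending only on $D^{-i}$, such that for every fixed $\delta>0$ we have $\max_i|\hat X_i\triangle X|\le\delta K$ whp.
\end{lemma}

Theorem \ref{thm:main} ii) follows by taking $\hat X_1$ and replacing it with $\emptyset$ if its size exceeds $2K$.

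\begin{proof}
Choose $c'\in(\cinf,c)$. Let $D'$ consist of the first $\lfloor c'K\log(1/p)\rfloor$ tests. We use $D'$ to form lists of candidates, and the remaining $\Theta(m)$ tests to choose from them.

Write $\pi(x\mid\cdot)$ for the posterior probability of $X=x$. By Theorem \ref{thm:info} ii) and Markov's inequality, there is a deterministic $\omega=o(m)$ such that $\pi(X\mid D')\ge e^{-\omega}$ whp. Suppose that $k$ tests of $D'$ contain $i$. Let $\ell_i$ be the conditional probability of their observations, given their pools and $D'^{-i}$. The pools are independent of $X$, so the Bayes formula gives
\[
 \pi(X\mid D'^{-i})\ge\ell_i\,\pi(X\mid D').
\]
Also $\Pr(\ell_i<n^{-2}|\Y|^{-k})\le n^{-2}$. Hence, for some $\omega'=\omega+O(\log^2n)$, whp $X$ belongs to all the lists
\[
 \mathcal{L}_i=\{x:\ \pi(x\mid D'^{-i})\ge e^{-\omega'}\},\qquad i=1,\ldots,n .
\]
Together these lists have at most $ne^{\omega'}=e^{o(m)}$ members.

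Let $X$ be regular and $|x\triangle X|>\delta K$, where $\delta\le1$. We claim that $R$ meets exactly one of $x$ and $X$ with probability bounded away from zero. Put $\delta'=\delta e^{-\nu}/(8+8\nu)$. If $|x\setminus X|\ge\delta'K$, choose $x'\subset x\setminus X$ of size $\lceil\delta'K\rceil$. By Bonferroni's inequality and \eqref{eq:balance}, $R$ meets $x'$ and misses $X$ with probability at least
\[
 \rho\sum_{i\in x'}a_i(X)-\tfrac12(\rho|x'|)^2=\nu\delta'(e^{-\nu}-\nu\delta'/2)+o(1).
\]
Otherwise $|X\setminus x|\ge\delta K/2$, and $R$ meets $X$ and misses $x$ with probability at least
\[
 \rho\sum_{i\in X\setminus x}a_i(X)-\rho|x\setminus X|\ge\nu(\delta e^{-\nu}/2-\delta')-o(1).
\]
This proves the claim. As $m/b\to0$, it also holds for a uniform block among those not used in $D'$.

Choose a function $v$ on $\Y$ with mean $1$ under $W_1$ and mean $-1$ under $W_0$. Define the score of $x$ as $\sum_tv(Y_t)\one\{R_t\cap x\ne\emptyset\}$, summed over the tests outside $D'$. Condition on $D'$ and a regular $X$. By the claim, the score of $X$ exceeds that of any $x$ with $|x\triangle X|>\delta K$ by $\Omega(m)$ in expectation. By \eqref{eq:hoeffding} and the Chernoff bound, the difference is $\Omega(m)$ except with probability $e^{-\Omega(m)}$. So whp this holds for all such $x$ in all the lists.

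Omitting the tests that contain $i$ changes any score by $O(\log^2n)$, whp for all $i$. Let $\hat X_i$ maximize this modified score over $\mathcal{L}_i$, with $\hat X_i=\emptyset$ if the list is empty. These estimators have the required properties.
\end{proof}

\section{Calculation of the Bias}
\label{app:bias}

We prove Theorem \ref{thm:bias} and Theorem \ref{thm:main} i). Let $\E_1$ and $\E_0$ denote expectation given $i\in X$ and $i\notin X$. All estimates are uniform in $i$. Put
\[
 \psi(s)=\sum_{y:\,W_1(y)>0}W_1(y)\Big(\frac{W_1(y)}{Q(y)}\Big)^s=1+sI_1+O(s^2)\qquad(s\to0).
\]
Conditioning on $X$ and using \eqref{eq:hoeffding} gives
\begin{equation}\label{eq:moments}
\begin{aligned}
 \E_1\Lambda_i^s&\le e^{m\rho(\psi(s)-1)}&&(s\text{ real}),\\
 \E_0\Lambda_i^s&\le(1+n^{-\Omega(1)})\,e^{m\rho(\psi(s-1)-1)}&&(0<s\le1).
\end{aligned}
\end{equation}
To see the second bound, note that the observation from a uniform block through a negative clone $i$ has law $Q+(a_i(X)-e^{-\nu})(W_0-W_1)$. This produces an extra factor $\exp\{t(a_i(X)-e^{-\nu})\}$ with a deterministic $t=O(\log n)$. Its mean is at most $1+n^{-\Omega(1)}$ by Lemma \ref{lem:conc}.

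Let $\xi_i=p\Lambda_i/(1-p)$, so that $\bar q_i=\xi_i/(1+\xi_i)$. If $c<\cbp$, then \eqref{eq:degree} and \eqref{eq:moments} give $\E_1\xi_i^\beta=n^{-\Omega(1)}$ for a small fixed $\beta>0$. Hence
\begin{equation}\label{eq:small}
 \E_1\bar q_i\le\E_1\log(1+\xi_i)\le\beta^{-1}\E_1\xi_i^\beta=n^{-\Omega(1)},
\end{equation}
and $\E\bar q_i\le p\,\E_1\bar q_i+p\,\E_0\Lambda_i\le p(1+n^{-\Omega(1)})$.

\medskip\noindent\emph{The case $c<\cinf$.}
Take $\Pi$ from Theorem \ref{thm:info} i). The events $i\in\Pi$ are independent and have posterior probabilities $\alpha q_i$. Thus
\begin{align*}
 I(\Pi;D)&\ge\sum_i\E\Big[\alpha q_i\log\frac{q_i}p+(1-\alpha q_i)\log\frac{1-\alpha q_i}{1-\alpha p}\Big]\\
 &\ge\alpha\sum_i\E\Big[q_i\log\frac{q_i}p\Big],
\end{align*}
where the second line uses Jensen's inequality. So the last sum is at most $m\nu I_1+O(m\alpha)$. On the other hand,
\[
 \sum_i\E[q_i\log\Lambda_i]=\sum_ip\,\E_1\log\Lambda_i=m\nu I_1 .
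\]
When $q_i>0$ we have $\log(q_i/\bar q_i)\le\log(q_i/p)-\log\Lambda_i+\log(1+\xi_i)$. Combining these facts with \eqref{eq:small} and the bound on $\E\bar q_i$ gives
\[
 \sum_i\E\Big[q_i\log\frac{q_i}{\bar q_i}-q_i+\bar q_i\Big]=O(m\alpha).
\]
The expression in brackets is at least $(\sqrt{q_i}-\sqrt{\bar q_i})^2$. By the Cauchy--Schwarz inequality,
\[
 \E\sum_i|q_i-\bar q_i|=O(\sqrt{m\alpha K})=O\big(K(\log n)^{(1-A)/2}\big).
\]
Since $A$ is arbitrary, Theorem \ref{thm:bias} i) follows. Moreover,
\[
 \E\sum_iq_i^2\le\sum_ip\,\E_1\bar q_i+\E\sum_i|q_i-\bar q_i|=o(K).
\]
For $|\hat X|=O(K)$, the Cauchy--Schwarz inequality now gives $\E|\hat X\cap X|=\E\sum_{i\in\hat X}q_i=o(K)$. This is Theorem \ref{thm:main} i).

\medskip\noindent\emph{The case $c>\cinf$.}
With the estimator of Theorem \ref{thm:main} ii),
\[
 \E\sum_i|q_i-\one\{i\in X\}|=2\,\E\sum_iq_i(1-q_i)\le2\,\E|\hat X\triangle X|=o(K).
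\]
Together with \eqref{eq:small}, this proves Theorem \ref{thm:bias} ii). If $c>\cbp$ and $\beta>0$ is small, \eqref{eq:moments} gives
\[
 \E_1(1-\bar q_i)\le\E_1\xi_i^{-\beta}=n^{-\Omega(1)},\qquad
 \E_0\bar q_i\le\E_0\xi_i^{1-\beta}=p\,n^{-\Omega(1)}.
\]
Hence $\E\sum_i|\bar q_i-\one\{i\in X\}|=o(K)$, which proves iii).\qed

\section{Threshold for Exact Detection}
\label{app:exact}

We prove Theorem \ref{thm:exact}. The scheme is the usual one for random designs: an approximate solution is corrected clone by clone, and the converse comes from a local change of $X$; compare Chen and Scarlett (2024) and Coja-Oghlan et al.\ (2024).

\medskip\noindent\emph{Sufficiency.}
Let $c>\max\{\cinf,\cloc\}$, and fix $s\in(0,1)$ such that
\begin{equation}\label{eq:s}
 1-s(1-\theta)<c(1-\theta)\nu e^{-\nu}(1-\chi(s)).
\end{equation}
Put $\ell(y)=\log\{(W_1(y)+\gamma)/(W_0(y)+\gamma)\}$. As $\gamma\downarrow0$, both $\sum_yW_0(y)e^{s\ell(y)}$ and $\sum_yW_1(y)e^{-(1-s)\ell(y)}$ tend to $\chi(s)$. With $\hat X_i$ from Lemma \ref{lem:loo}, declare $i$ positive if
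\[
 L_i=\sum_{t:\ i\in R_t,\ R_t\cap\hat X_i\subset\{i\}}\ell(Y_t)\ \ge\ \log(1/p).
\]

Let $\mathcal{G}_i$ be the event that $X$ is regular and $|\hat X_i\triangle X|\le\delta K$. It is determined by $(X,D^{-i})$, and whp all the $\mathcal{G}_i$ occur. Given $(X,D^{-i})$, the $k_i$ blanked pools are a uniform sample without replacement from the blocks through $i$. On $\mathcal{G}_i$, for a uniform block $R$ through $i$, the conditions $R\cap\hat X_i\subset\{i\}$ and $R\cap X\subset\{i\}$ disagree with probability at most $\nu\delta$, by \eqref{eq:balance}.

Fix any $z>1-e^{-\nu}(1-\chi(s))$, and choose first $\gamma$ and then $\delta$ small enough. On $\mathcal{G}_i$, inequality \eqref{eq:hoeffding} bounds the conditional mean of $e^{sL_i}$ by $z^{k_i}$ if $i\notin X$. It gives the same bound for $e^{-(1-s)L_i}$ if $i\in X$. By Markov's inequality and \eqref{eq:degree},
\[
 \sum_i\Pr(\mathcal{G}_i\text{ holds and $i$ is misclassified})\le2np^se^{m\rho(z-1)}.
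\]
By \eqref{eq:s}, this tends to zero when $z$ is close enough to its lower bound.

\medskip\noindent\emph{Necessity.}
The case $c<\cinf$ follows from Theorem \ref{thm:main} i), after estimates of size greater than $2K$ are discarded. Suppose now that $c<c'<\cloc$. Perform a Poisson number of tests, with mean $m'=c'K\log(1/p)$, on independent uniform blocks. Whp these include $m$ distinct blocks, and the first $m$ such blocks reproduce our experiment. So it suffices to show that in the Poisson experiment $X$ whp fails to maximize the posterior probability.

Condition on a regular $X$, and put $\zeta=c'(1-\theta)\nu e^{-\nu}$. Let $N_{iy}$ count the tests with $i\in R_t$, $R_t\cap X\subset\{i\}$ and $Y_t=y$. It is Poisson with mean
\[
 \mu_{iy}=(\zeta+o(1))W_z(y)\log n,\qquad z=\one\{i\in X\},
\]
and counts belonging to different $y$ are independent. For $x\in[0,\zeta]^{\Y_0}$ let
\[
 \Gamma_z(x)=\zeta+\sum_{y\in\Y_0}x_y\log\frac{x_y}{e\zeta W_z(y)} .
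\]
The function $s(\theta-\Gamma_1(x))+(1-s)(1-\Gamma_0(x))$ is affine in $s\in[0,1]$ and concave in $x$. It is maximized at $x_y=\zeta W_0(y)^{1-s}W_1(y)^s$, with value
\[
 1-s(1-\theta)-\zeta(1-\chi(s))\ge\theta(1-c'/\cloc)>0 .
\]
By the minimax theorem, some $x$ satisfies both $\Gamma_1(x)<\theta$ and $\Gamma_0(x)<1$.

Choose nonnegative integers $n_y=x_y\log n+O(1)$ for $y\in\Y_0$, and $n_y=0$ otherwise, so that
\[
 \Omega_n=\frac p{1-p}\prod_{y\in\Y_0}\Big(\frac{W_1(y)}{W_0(y)}\Big)^{n_y}\ne1 .
\]
If equality occurs, increasing a suitable $n_y$ by one removes it. Let $\mathcal{E}_i$ be the event that $N_{iy}=n_y$ for all $y$. On $\mathcal{E}_i$, the ratio of the posterior probabilities of $X\cup\{i\}$ and $X\setminus\{i\}$ is $\Omega_n$. Let $\mathcal{I}$ be $X$ if $\Omega_n<1$, and the complement of $X$ otherwise. If $\mathcal{E}_i$ occurs for some $i\in\mathcal{I}$, then $X$ is not a maximizer. Stirling's formula gives $\Pr(\mathcal{E}_i)=n^{-\Gamma_z(x)+o(1)}$, so $\sum_{i\in\mathcal{I}}\Pr(\mathcal{E}_i)\to\infty$.

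For distinct $i,j\in\mathcal{I}$, the number of tests counted in both $N_{iy}$ and $N_{jy}$ is Poisson with mean $\mu^\circ\le m'\rho^2=n^{-\Omega(1)}$. Summing over its value shows, when $\mu_{iy}$ and $\mu_{jy}$ are nonzero, that
\[
 \frac{\Pr(N_{iy}=N_{jy}=n_y)}{\Pr(N_{iy}=n_y)\Pr(N_{jy}=n_y)}
 \le\exp\Big(\mu^\circ+\frac{\mu^\circ n_y^2}{\mu_{iy}\mu_{jy}}\Big)=1+o(1).
\]
Otherwise both means vanish and the ratio is $1$. Thus $\Pr(\mathcal{E}_i\cap\mathcal{E}_j)\le(1+o(1))\Pr(\mathcal{E}_i)\Pr(\mathcal{E}_j)$ uniformly in $i$ and $j$. By Chebyshev's inequality, whp some $\mathcal{E}_i$ with $i\in\mathcal{I}$ occurs.\qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Chen J., Scarlett J., 2024. Exact thresholds for noisy non-adaptive group testing. arXiv:2401.04884.

Coja-Oghlan A., Gebhard O., Hahn-Klimroth M., Wein A.S., Zadik I., 2022. Statistical and computational phase transitions in group testing. \emph{Proc. COLT}. arXiv:2206.07640.

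Coja-Oghlan A., Hahn-Klimroth M., Hintze L., Kaaser D., Krieg L., Rolvien M., Scheftelowitsch O., 2024. Noisy group testing via spatial coupling. arXiv:2402.02895.

Hoeffding W., 1963. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 13--30.

Ikeda S., Tanaka T., Amari S., 2004. Information geometry of turbo and low-density parity-check codes. \emph{IEEE Trans. Inform. Theory}, 50, 1097--1114.

Inan H.A., Kairouz P., Wootters M., \"Ozg\"ur A., 2019. On the optimality of the Kautz--Singleton construction in probabilistic group testing. \emph{IEEE Trans. Inform. Theory}, 65. arXiv:1808.01457.

Kanamori T., Uehara H., Jimbo M., 2010. Pooling design and bias correction in DNA library screening. arXiv preprint, April 2010.

Malyutov M.B., Mateev P.S., 1980. Screening designs for non-symmetric response function. \emph{Mat. Zametki}.

Mazumdar A., 2016. Nonadaptive group testing with random set of defectives. \emph{IEEE Trans. Inform. Theory}, 62. arXiv:1503.03597.

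M\'easson C., Montanari A., Urbanke R., 2008. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory}, 54, 5277--5307.

Montanari A., 2008. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 385--403.

Niles-Weed J., Zadik I., 2021. It was ``all'' for ``nothing'': sharp phase transitions for noiseless discrete channels. \emph{Proc. COLT}. arXiv:2102.12422.

Rao C.R., Rubin H., 1964. On a characterization of the Poisson distribution. \emph{Sankhy\=a A}, 26, 295--298.

Reeves G., Pfister H.D., 2019. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory}, 65, 2252--2283.

Robbins H., 1956. An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symposium}, 1, 157--163.

Scarlett J., Cevher V., 2016. Phase transitions in group testing. \emph{Proc. SODA}, 40--53.

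Scarlett J., Cevher V., 2018. Near-optimal noisy group testing via separate decoding of items. \emph{IEEE J. Sel. Topics Signal Process.}, 12. arXiv:1710.08704.

Tran T.-K., Scarlett J., 2026. Improved constants in the Kautz--Singleton construction for probabilistic group testing. arXiv:2611.25468.

Truong L.V., Aldridge M., Scarlett J., 2020. On the all-or-nothing behavior of Bernoulli group testing. \emph{IEEE J. Sel. Areas Inform. Theory}, 1, 669--680.

\endgroup
\end{document}
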